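# Crowdsourced Clustering with Unequal Workers: A Parameter-Free Algorithm with Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an active clustering algorithm for a crowd in which each worker has their own unknown error probabilities and answers one task of at most $b$ pairwise questions. We identify a single number $J_b$ that measures what such a crowd is worth. Under mild conditions, the algorithm recovers $K$ clusters of arbitrary sizes among $n$ items with $O((nK+(n+K^2)\ln n)/J_b)$ queries. It needs no knowledge of $K$ or of the crowd, and no labeled examples. We prove a matching lower bound for every symmetric crowd whose workers err at least 1% of the time, valid even for algorithms that know the distribution of workers. The result strengthens the main theorem of Chen, Vinayak and Hassibi (2023). It improves the logarithmic factors and replaces the squared average margin $\Delta^2$ by $J_b$, which is never smaller and can be of order $\Delta$.

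## 1. Introduction

A common way to organize unlabeled data is to show pairs of items to crowdworkers and ask whether the two belong together. The answers are unreliable and each one must be paid for, so the aim is to recover the clusters from as few answers as possible.

Chen, Vinayak and Hassibi (2023) gave an active algorithm for this problem that needs no problem parameters and finds clusters of every size. Their main theorem bounds its cost by
$$O\Big(\frac{nK}{\Delta^2}\log n\,\log\frac1\Delta\Big),$$
where $\Delta$ is the margin by which an answer beats a coin flip. Their model treats all workers as identical. In their deployment, workers had differing error rates and each answered a task of 30 questions.

Their theorem applies to an unequal crowd if every query goes to a fresh worker, with $\Delta$ taken to be the average margin. However, this discards what a worker's other answers reveal about that worker. We determine how much this information is worth.

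**Our Contributions:**

- We give an efficient, parameter-free algorithm whose cost is governed by a quantity $J_b\ge4\Delta^2$ (Theorem 4.1). If a fraction $\alpha$ of the workers are experts and the rest guess, tasks of about $\log_2(1/\alpha)$ questions lower the dependence on $\alpha$ from $\alpha^{-2}$ to $\alpha^{-1}$. No algorithm that asks each worker a single question can achieve this.
- We prove a matching lower bound for symmetric crowds (Theorem 4.2). It holds for each such crowd separately, rather than only for the worst crowd in a class.
- We show that the range of parameters covered for symmetric crowds is the largest possible, up to constants (Proposition 4.4).

The algorithm exploits a feature of clustering: for most queries, the true answer can be predicted in advance. Search queries are mostly negative and verification queries are mostly positive. If similar queries are grouped in one task, each can be used to grade the worker on behalf of the others. The main difficulty is that some predictions are wrong. Lemma A.1 shows that the grading tolerates this.

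**Related Literature:** For identical workers and no repeated queries, Mazumdar & Saha (2017) proved an $\Omega(nK/\Delta^2)$ lower bound. In that model, Xia & Huang (2022) recover sufficiently large clusters with $O(n(K+\log n)/\Delta^2)+\mathrm{poly}(K,1/\Delta,\log n)$ queries. We borrow their separation of a cheap search from a careful verification. Our search uses increasing numbers of repetitions, in the manner of Feige et al. (1994).

Teo et al. (2026) study the model of Chen et al. as the failure probability tends to zero and obtain almost asymptotically optimal algorithms. We use their merge and split alternatives in our lower bound, with the standard change of measure (Kaufmann et al., 2016). Discovering large clusters from a random sample is also standard; see Chakrabarty et al. (2026). All of these clustering guarantees assume a single oracle. Gomes et al. (2011) model differences between workers in clustering, but give no query bounds.

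Unequal workers are much better understood for binary labeling, starting with Dawid & Skene (1979). The closest work is Karger et al. (2014), whose task model we adopt. They weight each answer using the worker's other answers. With sufficiently large tasks, their cost is governed by the second moment of worker skill and is minimax optimal. Liu et al. (2012) and Ok et al. (2016) use posterior weights computed from a prior on skill, and the latter compare against an oracle that is told other labels.

Leave-one-out weighting is therefore not new, and the improvement for identical workers rests on known techniques. To our knowledge, what is new is the tight query complexity of clustering for a given crowd and task size, attained without knowing the crowd.

## 2. Problem Setup

There are $n$ items in $K$ unknown clusters. A pair has *type* 1 if its items share a cluster, and type 0 otherwise.

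**Model:** A *crowd* is an unknown distribution of pairs $(p,q)$. A worker with parameters $(p,q)$ answers "yes" with probability $p$ on a pair of type 1 and with probability $q$ on a pair of type 0, independently across pairs.

A *task* is a list of at most $b$ distinct pairs, chosen using the answers to all earlier tasks. Each task goes to a fresh worker drawn independently from the crowd. Each pair in a task counts as one query.

**Assumptions:** Define the skills $\theta_1=2p-1$ and $\theta_0=1-2q$. We assume that $\theta_0,\theta_1\in[0,1]$ and that
$$\Delta:=\tfrac12\min\{\mathbb E\theta_0,\mathbb E\theta_1\}>0.$$
Workers who merely guess are thus allowed. The crowd is *symmetric* if $\theta_0=\theta_1$ almost surely. The model of Chen et al. is the case of constant $(p,q)$, and our $\Delta$ then agrees with theirs up to a factor of 2.

**The value of a crowd:** Let $Y_s$ be one worker's answers to $b-1$ pairs of type $s$. Define
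$$J_{s,b}=\mathbb E\big[(\mathbb E[\theta_s\mid Y_s])^2\big],\qquad J_b=\min\{J_{0,b},J_{1,b}\}.$$
By Jensen's inequality, $J_{s,b}$ is nondecreasing in $b$. Moreover,
$$(\mathbb E\theta_s)^2=J_{s,1}\le J_{s,b}\le\mathbb E\theta_s^2,\qquad J_{s,b}\ge \mathbb E\theta_s^2-\frac1{b-1}\quad(b\ge2).\tag{1}$$
The last bound holds because the posterior mean has no larger mean squared error than the empirical estimate of $\theta_s$. In particular, $4\Delta^2\le J_b\le2\Delta$.

Fix a constant $c\ge1$ and assume that $n$ is sufficiently large in terms of $c$. Hidden constants depend only on $c$. We write
$$N=nK+(n+K^2)\ln n,\quad L=(c+10)\ln n,\quad M=\frac{\ln n}{\ln\ln n},\quad \varepsilon=\frac1{2500M}.$$

## 3. Active Clustering Algorithm

When working with type $s$, we code an answer as $+1$ if it asserts type $s$ and as $-1$ otherwise. Given the worker, a coded answer has mean $\theta_s$ on a pair of type $s$, and mean $-\theta_{1-s}\le0$ on a pair of the other type.

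A *weight* is a nondecreasing function $w$ with values in $[0,1]$. It is applied to the sum of the other $b-1$ coded answers in a task. The algorithm has three subroutines, in which $C$ is a large absolute constant.

**Resolve** finds the type of one pair using single-question tasks. It is a doubling version of the sequential test of Chen et al. In stage $k=1,2,\dots$, collect $\lceil4^k(L+2\ln 2k)\rceil$ fresh answers. Stop if the fraction of "yes" answers differs from $1/2$ by more than $2^{-k}$, and return the majority.

**Calibrate** takes $b$ distinct pairs $g_1,\dots,g_b$ known to have type $s$, and learns a weight for that type. Stage $k=1,2,\dots$ sets $\rho=2^{-k}$ and proceeds as follows.

1. Submit the task $(g_1,\dots,g_b)$ a total of $\lceil C(b\ln(k+2)+L)/\rho\rceil$ times.
2. For each submission, record the last coded answer $x$ and the sum $S^0$ of the others. Also record the sum $S^\varepsilon$ obtained by flipping each of those others independently with probability $\varepsilon$.
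3. Let $\hat\mu(w)$ and $\hat v(w)$ be the averages of $x\,w(S^\varepsilon)$ and $w(S^0)^2$. Maximize $\hat\mu(w)-\hat v(w)/240$ over weights with values in $\{0,2^{-k},\dots,\frac12,1\}$.
4. If the maximum is at least $2\rho$, return the maximizer $w$ and its *strength* $a=\rho+\hat v(w)/480$.

The objective in step 3 is a sum over the $b$ possible arguments of $w$, so dynamic programming maximizes it in polynomial time.

**Screen$_s(E,t,o)$** is available once type $s$ is calibrated. It takes a set $E$ of pairs, a confidence level $t$, and a presumed bound $o$ on the number of pairs in $E$ of type $1-s$. It *accepts* the pairs that it judges to have type $s$. Any $g_i$ in $E$ is accepted and set aside at once.

1. Deal the pairs of $E$, in random order, evenly into $b$ columns. Pad column $i$ with copies of $g_i$ until it has $H=\lceil |E|/b+(2o/b+3L)/\varepsilon\rceil$ cells.
2. Submit $T=\lceil CHt/a\rceil$ tasks. Each consists of one independent, uniformly random cell from every column.
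3. Whenever a pair appears, add $x\,w(S)$ to its score. Here $x$ is its coded answer and $S$ is the sum of the other coded answers in that task.
4. Accept the pairs with score at least $Ta/(4H)$.

Algorithm 1 keeps a set $R$ containing one representative of each cluster found so far.

---
**Algorithm 1** Active clustering with unequal workers

**Input:** the items and the task size $b$.

1. Replace $b$ by $\min\{b,\lfloor n^{1/4}\rfloor\}$. Resolve any $2b-1$ distinct pairs. Some $b$ of them share a type; use them to calibrate that type.
2. Put each item independently into one of $\lceil n^{2/3}\rceil$ blocks, chosen uniformly. Set $R\leftarrow\emptyset$.
3. For each block $U$ in turn, perform steps A–D. An item is deleted from $U$ as soon as it is assigned.

   **A.** If type 1 is calibrated and $R\ne\emptyset$, make one *attempt* for each $t=2,4,8,\dots$, through the first value that is at least $\ln L$:
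   - Set $E\leftarrow U\times R$.
   - If $|R|\ge2$, take $t'=t,2t,4t,\dots$, through the first value that is at least $\ln(|R|L^3)$. For each $t'$, delete from $E$ the pairs accepted by Screen$_0(E,t',|U|)$.
   - For each item of $U$ that still has a pair in $E$, keep just one such pair.
   - For each $(u,r)$ accepted by Screen$_1(E,L,|U|/L)$, assign $u$ to the cluster of $r$.

   **B.** Let $s=0$ if type 0 is calibrated, and $s=1$ otherwise. Read the types of the pairs in $U\times R$ from Screen$_s(U\times R,L,|U|)$. Assign every item that matches a representative.

   **C.** Let $E$ be the set of pairs within $U$, and read their types from Screen$_s(E,L,|U|^2)$. Form the corresponding new clusters, and add one item of each to $R$.

   **D.** If the clustered items contain $b$ pairs of an uncalibrated type, calibrate it.

---

## 4. Performance Guarantees

**Theorem 4.1 (Main Theorem).** *Suppose that at least one of the following holds:*

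*(i) $b\le M$;*

*(ii) the crowd is symmetric and $\ln(1/\Delta)\le M$.*

*Then, with probability at least $1-n^{-c}$, Algorithm 1 returns the exact clustering after*
$$O\left(\frac{nK+(n+K^2)\ln n+n\ln\ln(8/J_b)}{J_b}\right)$$
*queries. Its running time is polynomial in $n$ and the number of queries.*

The bound is $O(N/J_b)$ whenever $\Delta\ge e^{-n}$. The next theorem shows that this is optimal.

**Theorem 4.2.** *Fix any $b$ and any symmetric crowd with $\theta_1\le0.98$ almost surely. Consider an algorithm, possibly knowing the crowd, that is correct with probability at least $1-1/n$ on every clustering. Suppose that on every clustering with $K$ clusters, with probability at least $1-1/n$, it is correct within $Q$ queries. Then $Q=\Omega(N/J_b)$.*

Taking $b=1$ in Theorem 4.1 covers the original setting without further conditions.

**Corollary 4.3.** *For identical workers with unknown $p>1/2>q$, exact recovery with probability $1-n^{-c}$ takes $O\big((N+n\ln\ln(2/\Delta^2))/\Delta^2\big)$ queries.*

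The proofs are in Appendices A and B.

### 4.1. Discussion

#### 4.1.1. Experts among guessers

Let a fraction $\alpha\le1/2$ of the workers be perfect, and let the rest guess. Then $\Delta=\alpha/2$, and Bayes' rule gives
$$J_b=\frac{\alpha^2}{\alpha+(1-\alpha)2^{1-b}}.\tag{2}$$
For $b=\lceil\log_2(1/\alpha)\rceil$, Theorem 4.1 gives $O(N/\alpha)$ queries throughout its range.

An algorithm that asks each worker one question sees identical workers of skill $\alpha$. By Theorem 4.2, it needs $\Omega(N/\alpha^2)$ queries. So the gain cannot be obtained by any refinement within the identical-worker model.

#### 4.1.2. Grading by known answers

A simpler design would grade each worker on $h-1$ known pairs and spend the other $b-h+1$ questions on unknown pairs. Its yield per query is $(b-h+1)J_h/b$. For the crowd in (2) with $b\le\log_2(1/\alpha)$, this is $O(J_b/b)$ for every $h$. Letting unresolved pairs grade one another avoids this loss of a factor $b$.

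#### 4.1.3. The range of the theorem

For symmetric crowds, Theorem 4.1 requires only that $\min\{b,\ln(1/\Delta)\}\le M$. A condition of this order is necessary.

**Proposition 4.4.** *Take the crowd in (2) with $\alpha=2^{-b}$, and let $2\le K\le n/2$. Every algorithm with the guarantees in Theorem 4.2 has $Q=\Omega(bn\ln K/J_b)$.*

For $K=\lceil\ln n\rceil$ and $M\le b\le n$, this exceeds the expression in Theorem 4.1 by a factor of order $b/M$.

For an asymmetric crowd with $b>M$, one can run the algorithm with tasks of size $\lfloor M\rfloor$. By (1), $J_{\lfloor M\rfloor}\ge J_b/2$ once $\Delta^2\ge1/M$. Hence every fixed crowd admits the bound $O(N/J_b)$ for all $b$ when $n$ is large enough.

## 5. Conclusion

With unequal workers, the cost of exact clustering is governed by $J_b$, which can be much larger than the squared average margin. One algorithm attains this cost without knowing the crowd or the clusters.

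Our matching lower bound covers symmetric crowds only. The model also does not allow a worker to be rehired or dismissed partway through a task. We have not optimized constants or run experiments. Tight bounds for asymmetric crowds and for adaptive tasks are left open.

## A. Proof of the Main Theorem

Besides the Hoeffding and Chernoff bounds, we use two standard facts.

**Bernstein's inequality.** Suppose $|X|\le1$ and $\mathbb EX^2\le\sigma^2$. The mean of $T$ independent copies of $X$ is within $\sqrt{2\sigma^2\ell/T}+2\ell/T$ of $\mathbb EX$, except with probability $2e^{-\ell}$.

**An upper tail bound.** Suppose $X_j\in[0,W]$ and $\mathbb E[X_j\mid\text{past}]\le d_j$ for constants $d_j$. Then
$$\Pr\Big(\sum_jX_j>2\sum_jd_j+W\ell\Big)\le e^{-\ell}.\tag{3}$$
This follows from $e^x\le1+2x$ on $[0,1]$. It also holds for sampling without replacement, with $d_j$ the unconditional means, because the moment generating function is then at most that for sampling with replacement (Hoeffding, 1963, Theorem 4).

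Line 1 of the algorithm changes $b$ only in case (ii). There $\mathbb E\theta_s^2\ge4e^{-2M}=n^{-o(1)}$, so by (1) the change reduces $J_b$ by at most a factor of 2. We may therefore assume that $b\le n^{1/4}$.

### A.1. A weight that tolerates wrong predictions

In this subsection and the next, fix a type $s$ and write $\theta=\theta_s$, $J=J_{s,b}$ and $d=b-1$. Given $\theta$, let $S^0$ and $S^\varepsilon$ be sums of $d$ independent signs with means $\theta$ and $(1-2\varepsilon)\theta$, respectively. For a weight $w$, define
$$\mu(w)=\mathbb E[\theta\,w(S^\varepsilon)],\qquad v(w)=\mathbb E[w(S^0)^2].$$

**Lemma A.1.** *Under (i) or (ii), some weight satisfies $\mu(w)\ge J/12$ and $v(w)\le5J$.*

*Proof.* Let $m(S)=\mathbb E[\theta\mid S^0=S]$, taking $m\equiv1$ if $\theta=1$ almost surely. The binomial family has a monotone likelihood ratio, so $m$ is a weight. It satisfies $\mathbb E[\theta m(S^0)]=v(m)=J$.

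First suppose $b\le M$. Generate $S^\varepsilon$ by flipping each sign of $S^0$ with probability $\varepsilon$. No flip occurs with probability at least $1-b\varepsilon\ge1/2$. Hence $\mu(m)\ge J/2$.

Now suppose $b>M$, so that (ii) holds and $J\ge4e^{-2M}$. Put $r=\sqrt{8M/d}$. By Hoeffding's inequality, given $\theta$, each of $S^0/d$ and $S^\varepsilon/d$ is within $r$ of its mean except with probability
$$\eta=2e^{-4M}\le J/100.$$

*Case 1: $\mathbb E[\theta m(S^0)\mathbf 1\{\theta<12r\}]\ge J/2$.* Then
$$\mathbb E[\theta m(S^0)\mathbf 1\{\theta<12r,\ S^0\le13rd\}]\ge J/3.\tag{4}$$
For $x\in\{\pm1\}^d$ with sum $S$, let $f_u(x)=\prod_i(1+ux_i)/2$, and write $S_+=\max\{S,0\}$. Since $S\le d$, for $0\le u<1$ we have
$$\frac{\partial}{\partial u}\ln f_u(x)=\frac{S-du}{1-u^2}\le S_+ .$$
Integrating gives $f_\theta(x)\le e^{2\varepsilon\theta S_+}f_{(1-2\varepsilon)\theta}(x)$, which extends to $\theta=1$ by continuity. On the event in (4),
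$$2\varepsilon\theta S_+\le312\,\varepsilon r^2d=2496\,\varepsilon M<1.$$
Therefore $\mu(m)\ge J/(3e)\ge J/12$.

*Case 2: $\mathbb E[\theta m(S^0)\mathbf 1\{\theta\ge12r\}]\ge J/2$.* By Cauchy–Schwarz, $\mathbb E[\theta^2\mathbf 1\{\theta\ge12r\}]\ge J/4$. Take
$$w(S)=(S/d)\,\mathbf 1\{S/d\ge5r\}.$$
If $\theta\ge12r$, then with probability at least $1-\eta$ we have $S^\varepsilon/d\ge\theta/2-r\ge5\theta/12\ge5r$. Thus $\mu(w)\ge(1-\eta)\frac5{12}\cdot\frac J4\ge J/12$.

To bound $v(w)$, let $\theta'$ be a conditionally independent copy of $\theta$ given $S^0$. Then $\mathbb E[\theta\theta']=J$, and $|\theta-\theta'|\le2r$ except with probability $2\eta$. It follows that
$$J\ge\tfrac12\mathbb E[\theta^2\mathbf 1\{\theta\ge4r\}]-\eta .$$
When $|S^0/d-\theta|\le r$, we have $w(S^0)\le\frac54\theta\,\mathbf 1\{\theta\ge4r\}$. Hence $v(w)\le\frac{25}{16}(2J+2\eta)+\eta\le5J$. ∎

### A.2. Learning a weight

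**Lemma A.2.** *Except with probability $2e^{-L}$, Calibrate returns $(w,a)$ with*
$$\mu(w)\ge a,\qquad v(w)\le960a,\qquad a\ge J/400,$$
*after $O\big(b(b\ln\ln(8/J)+L)/J\big)$ queries.*

*Proof.* The estimates $\hat\mu(w)$ and $\hat v(w)$ are unbiased. Given $\theta$, the sum $S^\varepsilon$ is stochastically smaller than $S^0$. So the summands of both estimates have second moment at most $v(w)$.

Stage $k$ considers at most $(k+2)^b$ weights. Apply Bernstein's inequality with $\ell=(b+2)\ln(k+2)+L$ and take a union bound. Except with probability $2e^{-L}$, in every stage and for every weight considered,
$$|\hat\mu-\mu|,\ |\hat v-v|\le10^{-4}(v+\rho).$$
Assume this holds. It implies $v\le2\hat v+\rho$. At termination we therefore have $v\le960a$ and
$$\mu\ge2\rho+\hat v/240-2\cdot10^{-4}(\hat v+\rho)\ge a.$$

Consider the stage with $J/400<\rho\le J/200$. Round the weight of Lemma A.1 down to the permitted values. The result has $\mu\ge J/24-\rho$ and $v\le5J$. Its empirical objective is at least
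$$J/48-\rho-2\cdot10^{-4}(5J+\rho)\ge2\rho .$$
So Calibrate stops no later than this stage, which gives $a\ge J/400$. The stage costs grow geometrically, and the query bound follows. ∎

### A.3. Screening

**Lemma A.3.** *Suppose the calibration of type $s$ succeeded, and let $1\le t\le L$. Then Screen$_s(E,t,o)$ has the following properties.*

1. *It makes $O\big(t(|E|+Mo+MbL)/J_b\big)$ queries.*
2. *Each pair of type $1-s$ is accepted with probability at most $e^{-t}$, whether or not the bound $o$ is valid.*
3. *If $E$ has at most $o$ pairs of type $1-s$, each pair of type $s$ is accepted with probability at least $1-e^{-t}$.*

*Proof.* The call makes $bT$ queries, which gives property 1.

Fix the columns, and let $\varepsilon_j$ be the fraction of cells of type $1-s$ in column $j$. Given the worker, the columns produce independent coded answers. The answer from column $j$ has mean
$$(1-\varepsilon_j)\theta_s-\varepsilon_j\theta_{1-s}\le\theta_s.$$

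Fix a pair $e\in E$. Its score is a sum of $T$ independent, identically distributed terms in $[-1,1]$, and it appears in each task with probability $1/H$. Since $w$ is nondecreasing and nonnegative, each term has second moment at most $v(w)/H\le960a/H$. By Bernstein's inequality, for large $C$, the score differs from its mean by less than $Ta/(4H)$ except with probability $e^{-t}/2$.

If $e$ has type $1-s$, its mean score is at most zero. This proves property 2.

For property 3, each column contains at most $o/b+1$ pairs of type $1-s$ in expectation. By (3) with $\ell=2L$, all the $\varepsilon_j$ are at most $\varepsilon$, except with probability $be^{-2L}\le e^{-t}/2$. On this event, it suffices to show that an appearance of a pair of type $s$ contributes at least $a/2$ in expectation.

- Under (i), all other cells in the task have type $s$ with probability at least $1-b\varepsilon\ge1/2$. In that case the expected contribution is $\mathbb E[\theta_sw(S^0)]\ge\mu(w)\ge a$. Otherwise it is nonnegative.
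- Under (ii), given the worker, each other answer has mean $(1-2\varepsilon_j)\theta_s\ge(1-2\varepsilon)\theta_s$. By monotonicity, the expected contribution is at least $\mu(w)\ge a$. ∎

### A.4. Completing the proof

From here on, cost is measured in units of $1/J_b$ queries.

**Start-up.** By Hoeffding's inequality, except with probability $e^{-L}$, every stage $k$ of Resolve estimates the probability of "yes" to within $2^{-k}$. Resolve is then correct and stops once $2^{-k}<\Delta/2$. So it makes $O((L+\ln\ln(4/\Delta))/\Delta^2)$ queries.

We claim that $J_b/\Delta^2\le n^{o(1)}$. Under (ii), this follows from $J_b\le1$. Under (i), choose $s$ with $\mathbb E\theta_s=2\Delta$. We may assume $2\Delta\le1/4$, so that $\Pr(\theta_s\le1/2)\ge1/2$. Every sequence of $b-1$ answers then has probability at least $4^{-b}$, so every posterior mean is at most $4^b\cdot2\Delta$. This gives $J_b\le4^b(2\Delta)^2$, and $4^b\le4^M=n^{o(1)}$.

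By this claim and Lemma A.2, the calls to Resolve and the at most two calibrations together cost $O(n(L+\ln\ln(8/J_b)))$.

**The blocks.** Let $B=n^{1/3}$, and let $G=\lceil n^{2/3}\rceil$ be the number of blocks. Except with probability $e^{-L}$, every block has between $B/2$ and $2B$ items.

Call an item *new* if its cluster meets no earlier block, and *old* otherwise. An item in a cluster of size $z$ is new with probability
$$\frac1G\sum_{j=1}^G(j/G)^{z-1}\le\frac1G+\frac1z.$$
So the expected number of new items is at most $K+B$. The counts of new items in different clusters are independent. Apply (3) to these counts truncated at $2B$. Except with a further probability $e^{-L}$, there are $O(K+BL)$ new items. Fix a block assignment with these properties.

**Correctness.** Suppose all earlier blocks were clustered correctly and all calibrations succeeded. The first block has more than $b$ items. So whenever $|R|\ge2$, at least $b$ pairs of type 0 are known, and type 0 is calibrated.

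The representatives lie in distinct clusters, so $U\times R$ has at most $|U|$ pairs of type 1. If step B uses $s=1$, then $|R|\le1$, and $U\times R$ has at most $|U|$ pairs altogether. Thus the bounds $o$ are valid in steps B and C and in the calls to Screen$_0$ in step A.

The assignments in step A rely only on property 2 of Lemma A.3. Every assignment is made at level $L$. By a union bound, the total probability of a wrong decision is $O(n^3e^{-L})$.

**Cost of an attempt.** Call a block *exceptional* if $|R|=1$ at its start and it contains a new item. In a correct run, at most one block is exceptional. Consider an attempt at level $t$ in a nonexceptional block, and put $\kappa=|R|\le K$.

Each pair of type 0 survives the last call to Screen$_0$ with probability at most $1/(\kappa L^3)$. If $\kappa=1$, there are no such pairs. By Markov's inequality, the bound $|U|/L$ passed to Screen$_1$ is invalid with probability at most $L^{-2}$.

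An old item stays unassigned only in one of four cases:

- its true pair is deleted;
- one of its false pairs survives;
- the bound passed to Screen$_1$ is invalid;
- Screen$_1$ errs although the bound is valid.

Since $t\le2\ln L$, the total probability is at most
$$2e^{-t}+L^{-3}+L^{-2}+e^{-L}\le5e^{-t}.\tag{5}$$

At a level $t'>t$, the expected size of $E$ is at most $|U|(1+\kappa e^{-t'/2})$. The levels $t'$ are at most $L$ and sum to $O(\ln(\kappa L))$. Also,
$$M\ln(\kappa L)\le\kappa+M\ln(ML)=O(K+L).$$
By Lemma A.3, the expected cost of the attempt, given $U$, is therefore
$$O\big(|U|(Kt+L)+bL^3\big).\tag{6}$$

**Cost of steps A and B.** By (5), an old item takes part in the attempt at level $t$ with probability at most $5e^{-t/2}$. If step A is run, the item reaches step B with probability at most $5/L$. Step B costs $O(L(K+M))$ per item, plus $O(bL^3)$.

Combining this with (6), an old item in a nonexceptional block that runs step A costs $O(K+L)$ in expectation. Every other item in a nonexceptional block costs $O(L(K+L))$ in expectation. Each block has a further overhead of $O(bL^4)$.

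If a block skips step A, the earlier items contain fewer than $b$ pairs of type 1, so there are fewer than $K+b$ of them. Such blocks therefore hold $O(K+B)$ items in total.

In any block, steps A and B make $O(L)$ calls, each of cost $O(BKL^3)$. Their cost is thus at most $W=O(BKL^4)$, and we use this bound for the exceptional block. The bounds on the conditional expected costs sum to
$$O\big(n(K+L)+(K+BL)L(K+L)+GbL^4+W\big)=O(N).$$

Apply (3) to the block costs, counting a block as zero if an error occurred before it. Since $WL=O(nK)$, the total is $O(N)$ except with probability $e^{-L}$.

**Cost of step C.** In a correct run, only new items reach step C, and each block has at most $2B$ of them. The total cost is
$$O\big(LMB(K+BL)+GbL^3\big)=O(N).$$

The failure probabilities sum to $O(n^3e^{-L})\le n^{-c}$. This proves Theorem 4.1. ∎

## B. Proofs of the Lower Bounds

Answers within a task are dependent. An algorithm might therefore hope to gain extra evidence by placing several related pairs in one task. The next lemma shows that it cannot.

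**Lemma B.1.** *Take a crowd as in Theorem 4.2. If two clusterings disagree on $k$ pairs of a task, the Kullback–Leibler divergence between the two laws of its answers is at most $5kJ_b$.*

*Proof.* Let the task have $h\le b$ pairs, and write $\theta=\theta_0=\theta_1$. Code an answer as $y_i=+1$ if it agrees with the first clustering, and as $y_i=-1$ otherwise. Under the first clustering, the answers have law
$$P(y)=\mathbb E\prod_{i=1}^h\frac{1+\theta y_i}2 .$$
Under the second they have law $P(y^I)$, where $y^I$ is $y$ with the set $I$ of disputed coordinates flipped. By exchangeability, the divergence
$$D(k)=\mathbb E_P[\ln P(y)-\ln P(y^I)]$$
depends only on $k=|I|$.

We show that $D$ is concave. Take distinct $i,j\notin I$, and let $z$ be the coordinates of $y^I$ other than $i$ and $j$. Expanding the second difference gives
$$D(k+2)-2D(k+1)+D(k)=-\mathbb E_P\left[y_iy_j\ln\frac{P(+,+,z)\,P(-,-,z)}{P(+,-,z)\,P(-,+,z)}\right].$$
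The logarithm is nonnegative for every $z$, by Cauchy–Schwarz in the expectation over $\theta$. Also, $\mathbb E_P[y_iy_j\mid z]=\mathbb E[\theta^2\mid z]\ge0$. So the second difference is at most zero.

Since $D(0)=0$, concavity gives $D(k)\le kD(1)$. Let $m\in[0,0.98]$ be the posterior mean of $\theta$ given $h-1$ of the answers. Then
$$D(1)=\mathbb E\Big[m\ln\frac{1+m}{1-m}\Big]\le5\,\mathbb Em^2=5J_h\le5J_b.\qquad∎$$

Let $\mathbb P_{\mathcal C}$ be the law of the transcript under clustering $\mathcal C$. By the chain rule over tasks, any algorithm with a bounded number of queries satisfies
$$\mathrm{KL}(\mathbb P_{\mathcal C}\,\|\,\mathbb P_{\mathcal C'})\le5J_b\;\mathbb E_{\mathcal C}[\text{number of queries on which }\mathcal C,\mathcal C'\text{ disagree}].\tag{7}$$

**Proof of Theorem 4.2.** Halt the algorithm without output just before it would exceed $Q$ queries.

*The term $(n+K^2)\ln n$.* Fix a clustering $\mathcal C$ with $K$ clusters. The algorithm outputs $\mathcal C$ with probability at least $1-1/n$ under $\mathcal C$, and at most $1/n$ under any $\mathcal C'\ne\mathcal C$. By data processing, the left side of (7) is at least $\frac12\ln n$.

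Sum (7) over two families of alternatives. The first consists of the $\binom K2$ mergers of two clusters. The second contains, for each item that is not a singleton, the clustering in which that item is split off; there are at least $n-K$ such items. Each pair is disputed by at most two alternatives, so
$$10J_bQ\ge\Big(\binom K2+n-K\Big)\frac{\ln n}2\ge\frac{(n+K^2)\ln n}{16}.$$
This proves the theorem when $K=1$ or $K>n/2$.

*The term $nK$.* Let $2\le K\le n/2$. Give $K$ fixed items distinct labels, and label the other items independently and uniformly. Let $u$ be a uniformly random one of those other items. The expected number of queries involving $u$ is at most $4Q/n$.

Halt the algorithm also before this number would exceed $T=40Q/n$. By Markov's inequality, it is still correct with probability at least $0.8$. Fix $u$ and all other labels so that this remains true on average over the label of $u$.

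Let $\mathbb P_j$ be the law of the transcript when $u$ has label $j$, and let $\mathbb P_*$ be the law when $u$ is a singleton. The clusterings behind $\mathbb P_*$ and $\mathbb P_j$ disagree only on pairs joining $u$ to cluster $j$. Hence (7) gives
$$\sum_{j=1}^K\mathrm{KL}(\mathbb P_*\|\mathbb P_j)\le5J_bT.$$
The $K$ correct outputs are disjoint events. By Pinsker's and Jensen's inequalities,
$$0.8\le\frac1K+\sqrt{\frac{5J_bT}{2K}}.$$
Thus $T=\Omega(K/J_b)$, and so $Q=\Omega(nK/J_b)$. ∎

**Proof of Proposition 4.4.** Use the same random labels, and halt the algorithm before it would exceed $Q$ queries. By Fano's inequality, the mutual information between the labels and the transcript is at least $\frac n4\ln K$.

Given the past, the information in a task of $h\le b$ pairs is at most the expected divergence of its answer law from the uniform law. That divergence is at most the $\chi^2$-divergence, which equals $\alpha^2(2^h-1)$. Since $2^h/h\le2^b/b$ and $\alpha=2^{-b}$, this is at most $h\alpha/b$.

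Summing over tasks gives $Q\alpha/b\ge\frac n4\ln K$. Finally, (2) gives $J_b\ge\alpha/3$, so $Q\ge bn\ln K/(12J_b)$. ∎
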